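\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LR}{\mathrm{LR}}

\title{Ultra-marginal Feature Importance on Gaussian Data:\\ How Far Linear Regression Can Be Improved}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feature importance score helps a scientist only if it is clear what the score measures. Ultra-marginal feature importance (UMFI) is the information that a feature adds to an \emph{optimal preprocessing}, a representation of the data that is independent of the feature and loses nothing else. Its guarantees for Gaussian data were obtained with linear regression residuals. We study how far this choice can be improved when the data are jointly Gaussian, the response is scalar and noisy, and predictive power is mutual information. Write the response as $aX+bZ+N$, where the feature $X$, the remaining signal $Z$ and the noise $N$ are independent standard normals. Whenever $a,b>0$, an explicit nonlinear optimal preprocessing retains strictly more information than the residuals, and so gives a strictly smaller score. This answers a Gaussian optimality question of Gurushankar, Venkatesh and Grover in the negative. As $a\to0$ with $b$ bounded, the largest possible gain is $\exp\{-(\frac{\pi}{4}(\log2)^2+o(1))/(ab)^2\}$. As $b\to0$ with $a$ fixed, the gain is $\exp\{-\Theta(b^{-2})\}$ for $0<a<1$ but $\Theta(b^2)$ for $a>1$. Finally, for $b>0$ the optimally computed scores fill an interval. Its upper end is all the information in the data, and its lower end exceeds the feature's marginal information by less than $0.3609\ldots$ nats, a constant that cannot be reduced.
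\end{abstract}

\section{INTRODUCTION}

Observational studies often ask how strongly each measured quantity is related to an outcome. When the quantities depend on one another, the answer depends on what is held fixed. \citet{janssen2023} proposed ultra-marginal feature importance (UMFI) as a way to make that choice. One first transforms the feature set $F$ into a representation $S$ that is independent of the feature of interest $X_i$. One then measures what $X_i$ adds to $S$ in predicting the response $Y$. The preprocessing $S$ is called optimal if $S$ and $X_i$ together are as informative as $F$. Their main theorem states that, for Gaussian data, linear regression residuals are an optimal preprocessing and that the resulting score obeys three axioms for explaining data, one of which also needs faithfulness.

With an optimal preprocessing, the score equals $I(Y;F)-I(Y;S)$. The feature is therefore credited with everything that $S$ alone fails to reveal, whether or not this loss was needed to achieve independence. The part of the score that the data force on us is its infimum over optimal preprocessings. For Gaussian data it is natural to expect that linear regression attains this infimum.

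We show that it does not, unless the feature is independent of the response or already carries all of the signal. An improvement takes one line to describe: replace the residual signal by its rank in $[0,1)$, and add a small constant modulo one whenever the feature is above its mean. We then bound what any preprocessing can gain. For weak features we find the exact exponential rate of the gain, and the one-line example attains it. When the remaining signal is weak, there is a phase transition at the point where the linear regression score equals half a bit. When both are strong the gain is unbounded, and the least score is within a sharp universal constant of $I(Y;X_i)$.

Section \ref{sec:setup} reduces the problem to one about functions of a single Gaussian variable. Section \ref{sec:main} proves the main theorem on the gain over linear regression. Section \ref{sec:range} describes the range of UMFI and relates it to the axioms, and Section \ref{sec:conclusion} discusses limitations. The Supplement proves the supporting lemmas and the entropy inequalities behind the converse bounds.

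\subsection*{Related Work}

UMFI grew out of the marginal contribution importance of \citet{catav2021}. The closest work to ours is that of \citet{gurushankar2022}, who study a measure of unique information which in our setting reads
\begin{equation}\label{eq:ui}
\sup\{I(Y;T):\ T\indep X_i,\ \ T\indep Y\mid F\}.
\end{equation}
For Gaussian data they solve this problem among jointly Gaussian $T$, where the regression residuals are optimal. They leave open whether that restriction loses anything (their Remark II-B.1). Theorem \ref{thm:main} shows that it does.

Problem \eqref{eq:ui} also appears in work on perfect privacy \citep{rassouli2021} and fair representations \citep{zamani2024}. General bounds come from the strong functional representation lemma \citep{li2018,li2026}. They have additive slack, so they cannot detect the small gains in Theorem \ref{thm:main}. It is well known that independent representations are not unique. Our rank shift is a reordered quantile signal in the sense of \citet{strack2024}, and data-dependent rotations of Gaussian vectors are used by \citet{hyvarinen1999}. Our concern is how much information such maps gain or lose.

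We view a representation as a random function of the feature, as \citet{shannon1958} did for channels with a known state. Nonlinear maps also beat linear ones in other Gaussian problems, notably in \citet{witsenhausen1968}. Hermite expansions were used to locate such effects by \citet{abbe2012}.

The constant $0.3609\ldots$ nats, or $0.521$ bits, is known from the noiseless problem of simulating a Gaussian channel with layered quantizers \citep{wilson2000,agustsson2020,kobus2024}. There it is optimal at high resolution \citep{hegazy2022,ling2024}. Theorem \ref{thm:range}(ii) carries it over to a noisy response by combining layering with the inflated lattice strategy of \citet{erez2005}, which uses the scaling of \citet{costa1983}. We claim no novelty for these ingredients.

\section{OPTIMAL PREPROCESSINGS OF GAUSSIAN DATA}
\label{sec:setup}

\subsection{Background and Notation}

Logarithms are natural. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The symbols $h$, $H$, $h_2$ and $D$ denote differential, discrete, binary and relative entropy. Random elements take values in standard Borel spaces.

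Throughout, $F=(X_1,\dots,X_p)$ and the real response $Y$ are centred and jointly Gaussian, no feature is constant, and $\Var(Y\mid F)>0$. Predictive power is mutual information with $Y$.

\begin{definition}[\citealp{janssen2023}]
An \emph{optimal preprocessing} for $X_i$ is a measurable function $S$ of $F$ such that $S\indep X_i$ and $I(Y;S,X_i)=I(Y;F)$. The corresponding UMFI score is $U(S)=I(Y;S,X_i)-I(Y;S)$.
\end{definition}

Scale $Y$ so that $\Var(Y\mid F)=1$. Let $X$ be $X_i$, standardized and signed so that its correlation $\rho$ with $Y$ is nonnegative. If $R^2$ is the fraction of the variance of $Y$ explained by $F$, then
\begin{equation}\label{eq:model}
Y=aX+bZ+N,\qquad a^2=\frac{\rho^2}{1-R^2},\qquad b^2=\frac{R^2-\rho^2}{1-R^2},\qquad a,b\ge0.
\end{equation}
Here $X,Z,N$ are independent standard normals, $bZ$ is a linear function of $F$, and $N\indep F$. If $b=0$, every optimal preprocessing gives the score $I(Y;X)$. We assume $b>0$ except in Corollary \ref{cor:axioms}. Put $W=aX+N$ and $\sigma^2=1+a^2$.

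The vector $S_\LR$ of residuals from regressing $F$ on $X$ determines $Z$ and is independent of $(X,N)$. Its score $U_\LR$ is therefore $I(X;W)$, and
\[
I(Y;X)=\tfrac12\log\Big(1+\frac{a^2}{1+b^2}\Big),\qquad
U_\LR=\tfrac12\log(1+a^2),\qquad
I(Y;F)=\tfrac12\log(1+a^2+b^2).
\]
We study the least score and the gain over linear regression,
\[
U_*=\inf_S U(S),\qquad \Delta=U_\LR-U_*=\sup_S I(Y;S)-I(Y;S_\LR),
\]
where $S$ ranges over optimal preprocessings. All our bounds depend on the data only through $a$ and $b$.

\subsection{Strategies}

\begin{definition}
A random element $S$, possibly randomized, is a \emph{complement} if $S\indep X$, $N\indep(S,F)$, and $bZ=t_S(X)$ almost surely for some jointly measurable map $(s,x)\mapsto t_s(x)$. We call the functions $t_s$ its \emph{strategies}, and define $U(S)$ as above.
\end{definition}

For a square-integrable variable $M$ independent of $N$, let $J(M)=I(M;M+N)=h(M+N)-h(N)$. For a function $t$ with $\E\,t(X)^2<\infty$, define
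\begin{equation}\label{eq:gamma}
\Gamma(t)=\frac{a}{\sigma^2}\,\E[X\,t(X)]+U_\LR-J(aX+t(X)).
\end{equation}
Adding a constant to $t$ does not change $\Gamma(t)$. We often write $t$ for $t(X)$.

\begin{lemma}\label{lem:strategy}
A function of $F$ is an optimal preprocessing if and only if it is a complement. Every $T$ allowed in \eqref{eq:ui} is a coordinate of some complement. Every complement satisfies
\begin{align}
U(S)&=I(X;Y\mid S)=\int J(aX+t_s(X))\,dP_S(s)\ \ge\ I(Y;X),\label{eq:U}\\
U_\LR-U(S)&=I(Y;S)-I(Y;S_\LR)=\E\,\Gamma(t_S).\label{eq:gain}
\end{align}
\end{lemma}

\begin{proof}
If $S$ is optimal, then $I(Y;F\mid S,X)=0$. Hence $aX+bZ=\E[Y\mid F]=\E[Y\mid S,X]$, and $S$ is a complement. Conversely, a complement has $h(Y\mid S,X)=h(N)$, so $I(Y;S,X)=I(Y;F)$.

If $T$ is allowed in \eqref{eq:ui}, then $N\indep(T,F)$. Let $\xi$ be the randomized probability integral transform of $Z$ given $(T,X)$. It is uniform and independent of $(T,X)$, and $Z$ is its conditional quantile. Thus $(T,\xi)$ is a complement.

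Given $S=s$, the pair $(X,N)$ keeps its law and $Y=aX+t_s(X)+N$. This gives the equalities in \eqref{eq:U}. The inequality holds because $I(X;Y\mid S)=I(X;Y,S)$. Finally, the first term of \eqref{eq:gamma} averages to $a\sigma^{-2}\E[X\,bZ]=0$, which gives \eqref{eq:gain}.
\end{proof}

Since $W$ is normal, $D(P_{W+t}\|P_W)=h(W)-h(W+t)+(2a\E[Xt]+\E t^2)/(2\sigma^2)$. Therefore
\begin{equation}\label{eq:identity}
\Gamma(t)=D(P_{W+t}\|P_W)-\frac{\E t^2}{2\sigma^2}.
\end{equation}
The following constant governs weak features:
\[
\ell_0=\sqrt{2\pi}\,\log2=1.737\ldots
\]

\begin{lemma}\label{lem:step}
The step $t(x)=d\,\one\{x>0\}$ satisfies $\Gamma(t)\ge-d^2/8$ and $\Gamma(t)\ge\big(\frac{ad}{\sigma^2\ell_0}-1\big)\log2$.
\end{lemma}

\begin{proof}
For the first bound, apply \eqref{eq:identity} to $t-d/2$. For the second, use $\E[Xt]=d/\sqrt{2\pi}$ and $J(aX+t)\le I(X;W,\one\{X>0\})\le U_\LR+\log2$.
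\end{proof}

So a small step costs little, while a step higher than $\sigma^2\ell_0/a$ yields a gain. Our main converse says that, as $a\to0$, no function of any shape gains with an appreciably smaller range. It is proved in Supplement \ref{app:bounded}.

\begin{proposition}\label{prop:bounded}
\emph{(a)} For every $0<\ell<\ell_0$ there is $a_0>0$ such that $\Gamma(t)\le0$ whenever $0<a\le a_0$ and $t$ takes values in an interval of length $\ell/a$.

\emph{(b)} For every $0<a<1$ there is $L(a)>0$ such that $\Gamma(t)\le0$ whenever $t$ takes values in an interval of length $L(a)$.
\end{proposition}

We also use two facts proved in Supplement \ref{app:mi}.

\begin{lemma}\label{lem:lip}
Let $M,M'$ be square integrable, $1<q\le2$ and $1/q+1/q'=1$. Then $|J(M)-J(M')|\le\|N\|_{q'}\|M-M'\|_q$.
\end{lemma}

\begin{lemma}\label{lem:pure}
Let $\Omega$ be a standard normal independent of $(F,N)$. Suppose that $S$ is a function of $(X,Z,\Omega)$, that $S\indep X$, and that $(S,X)$ determines $(Z,\Omega)$ almost surely. Then $U_*\le U(S)$.
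\end{lemma}

\section{IMPROVING ON LINEAR REGRESSION}
\label{sec:main}

\begin{theorem}\label{thm:main}
Consider the Gaussian model \eqref{eq:model} with $a,b>0$.
\begin{enumerate}
\item[(i)] We have $\Delta>0$. More precisely, for all sufficiently small $\varepsilon>0$,
\[
S_\varepsilon=\big(\Phi(Z)+\varepsilon\one\{X>0\}\big)\bmod1
\]
is an optimal preprocessing with $U(S_\varepsilon)<U_\LR$.
\item[(ii)] For every $b_0<\infty$, uniformly in $0<b\le b_0$,
\[
\lim_{a\to0}\ a^2b^2\log\frac1\Delta=\frac{\pi}{4}(\log2)^2 .
\]
\item[(iii)] Fix $a\ne1$. There are constants $c,C>0$, depending on $a$, such that for all sufficiently small $b$,
\[
e^{-C/b^2}\le\Delta\le e^{-c/b^2}\quad\text{if }a<1,
\qquad\qquad
cb^2\le\Delta\le b^2/2\quad\text{if }a>1.
\]
\end{enumerate}
The same conclusions hold if the supremum defining $\Delta$ is taken over all $T$ allowed in \eqref{eq:ui}.
\end{theorem}

\begin{proof}
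We prove the lower bounds on $\Delta$ for optimal preprocessings and the upper bounds for all complements. The last assertion then follows from Lemma \ref{lem:strategy}.

\medskip
(i) Strict improvement. Given $X$, the variable $S_\varepsilon$ is uniform on $[0,1)$ and determines $Z$. It is therefore an optimal preprocessing. Its strategies are
\[
t_s(x)=b\,\Phi^{-1}(s)+b\,d(s)\one\{x>0\},\qquad d(s)=\Phi^{-1}\big((s-\varepsilon)\bmod1\big)-\Phi^{-1}(s).
\]
Let $\varepsilon<1/2$ and $z=\Phi^{-1}(1-\varepsilon)$. For $0<s<\varepsilon$ the rank wraps around, and $d(s)\ge2z$. For the other values of $s$, we claim that
\begin{equation}\label{eq:eta}
\eta(\varepsilon):=\frac1\varepsilon\int_\varepsilon^1d(s)^2\,ds\longrightarrow0\qquad(\varepsilon\to0).
\end{equation}
By Mills' inequality, $u(1-u)/\varphi(\Phi^{-1}(u))\to0$ at both ends of $(0,1)$. For each $\theta>0$ there is thus a constant $C_\theta$ with $(\Phi^{-1})'(u)\le\theta/(u(1-u))+C_\theta$. Integrating over $[s-\varepsilon,s]$ gives
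\[
|d(s)|\le\theta\log\Big(1+\frac{\varepsilon}{s-\varepsilon}\Big)+\theta\log\Big(1+\frac{\varepsilon}{1-s}\Big)+C_\theta\varepsilon .
\]
Hence $\sqrt{\eta(\varepsilon)}\le2\theta\big(\int_0^\infty\log^2(1+1/u)\,du\big)^{1/2}+C_\theta\sqrt\varepsilon$. The integral is finite and $\theta$ is arbitrary, so \eqref{eq:eta} holds.

In \eqref{eq:gain}, use the second bound of Lemma \ref{lem:step} for $s<\varepsilon$ and the first for $s>\varepsilon$. This gives
\begin{equation}\label{eq:lower}
\Delta\ \ge\ U_\LR-U(S_\varepsilon)\ \ge\ \varepsilon\left[\Big(\frac{2abz}{\sigma^2\ell_0}-1\Big)\log2-\frac{b^2\eta(\varepsilon)}8\right].
\end{equation}
As $\varepsilon\to0$ we have $z\to\infty$, so the bracket is eventually positive.

\medskip
(ii) Weak features. Fix $\theta>0$ and choose $\varepsilon$ so that $z=(1+\theta)\sigma^2\ell_0/(2ab)$. If $ab\to0$ with $a$ and $b$ bounded, then $z\to\infty$. The bracket in \eqref{eq:lower} tends to $\theta\log2$, and $\varepsilon=\exp\{-(1+o(1))z^2/2\}$. Since $\theta$ is arbitrary,
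\begin{equation}\label{eq:lowerrate}
\Delta\ge\exp\Big\{-(1+o(1))\frac{\sigma^4\ell_0^2}{8a^2b^2}\Big\}.
\end{equation}

For the converse, suppose that $\Gamma(t)\le0$ whenever $|t|\le L/2$. For a general $t$, let $\bar t$ be $t$ clipped to $[-L/2,L/2]$. H\"older's inequality, the bound $a/\sigma^2\le1$ and Lemma \ref{lem:lip} give
\[
\Gamma(t)\le\Gamma(t)-\Gamma(\bar t)\le2\|N\|_{q'}\|t-\bar t\|_q .
\]
Average this over the strategies of a complement, using Jensen's inequality and $t_S(X)=bZ$:
\begin{equation}\label{eq:upperrate}
\E\,\Gamma(t_S)\le2\|N\|_{q'}\,\big\|(b|Z|-L/2)_+\big\|_q\le2b\|N\|_{q'}\exp\Big\{-\frac{L^2}{8qb^2}\Big\}.
\end{equation}
The last step uses $\varphi(y+u)\le e^{-y^2/2}\varphi(u)$ for $y,u\ge0$, together with $\|Z\|_q\le1$.

By Proposition \ref{prop:bounded}(a), we may take $L=\ell/a$ for any $\ell<\ell_0$ once $a$ is small. Let $a\to0$, and then let $\ell\uparrow\ell_0$ and $q\downarrow1$. The exponents in \eqref{eq:lowerrate} and \eqref{eq:upperrate} agree, and $\ell_0^2/8=\frac\pi4(\log2)^2$.

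\medskip
(iii) Phase transition. For $a<1$, use \eqref{eq:lowerrate}, and use \eqref{eq:upperrate} with $q=2$ and the length $L(a)$ from Proposition \ref{prop:bounded}(b).

Now let $a>1$. By \eqref{eq:U}, the gain of any complement is at most $I(Y;F)-I(Y;X)=\frac12\log(1+b^2)\le b^2/2$. For the lower bound, identify $\mathbb R^2$ with $\mathbb C$ and consider the rotation
\[
S=e^{\mathrm i\lambda X}(Z+\mathrm i\Omega).
\]
Given $X$, this is a standard normal vector in the plane that determines $(Z,\Omega)$. So Lemma \ref{lem:pure} applies. A law with mean $\mu$ has relative entropy at least $|\mu|^2/2$ from the standard normal law. Hence $I(Y;S)\ge\frac12\E\big|\E[S\mid Y]\big|^2$.

Put $v=1+a^2+b^2$. Given $Y$, the pair $(X,Z)$ is normal with mean $(aY/v,\,bY/v)$ and covariance $-ab/v$, and $X$ has variance $(1+b^2)/v$. Therefore
\[
\E[S\mid Y]=\frac bv\,(Y-\mathrm i\lambda a)\exp\Big\{\frac{\mathrm i\lambda aY}{v}-\frac{\lambda^2(1+b^2)}{2v}\Big\}.
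\]
With $A=a^2/(1+b^2)$ and $u=\lambda^2(1+b^2)/v$, the mean square of this expression is $(b^2/v)(1+Au)e^{-u}$. When $A>1$, the choice $u=1-1/A$ gives
\begin{equation}\label{eq:rotation}
I(Y;S)\ge\frac{b^2}{2v}\,A\,e^{1/A-1}.
\end{equation}
On the other hand, $I(Y;S_\LR)=\frac12\log(1+b^2/\sigma^2)\le b^2/(2\sigma^2)$. Thus
\[
\liminf_{b\to0}\frac{\Delta}{b^2}\ge\frac{a^2e^{1/a^2-1}-1}{2\sigma^2},
\]
which is positive because $\log x>1-1/x$ for $x>1$.
\end{proof}

The condition $a>1$ says that the feature alone explains more variance than the whole feature set leaves unexplained. Equivalently, $U_\LR$ exceeds half a bit. Above this threshold the residuals miss a fixed fraction of the extractable information as $b\to0$.

The improvement does not rely on discontinuous maps. If the features span at least three dimensions, $\Omega$ can be replaced by a standardized linear function of $F$ that is independent of $(X,Z)$. The rotation is then a real-analytic optimal preprocessing that satisfies \eqref{eq:rotation}.

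\section{THE RANGE OF ULTRA-MARGINAL FEATURE IMPORTANCE}
\label{sec:range}

Let $\gamma$ be Euler's constant. Using $\E\log|Z|=-(\gamma+\log2)/2$, put
\[
\kappa=\tfrac12\log(2\pi e)-\E\log(2e|Z|)=\tfrac12(\gamma+\log\pi-1)=0.3609\ldots
\]

\begin{theorem}\label{thm:range}
Consider the Gaussian model \eqref{eq:model} with $a\ge0$ and $b>0$.
\begin{enumerate}
\item[(i)] The scores of optimal preprocessings form an interval with endpoints $U_*$ and $I(Y;F)$.
\item[(ii)] We have $I(Y;X)\le U_*<I(Y;X)+\kappa$.
\item[(iii)] If $b\to\infty$ and $a/b\to\infty$, then $U_*-I(Y;X)\to\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Interval. No score exceeds $I(Y;F)$. It suffices to show that, for any optimal $S$, every value in $[U(S),I(Y;F))$ is attained.

The law of $S$ has no atom, since an atom at $s$ would give $bZ=t_s(X)$ with positive probability. We may therefore recode $S$, bijectively up to null sets, as a uniform variable on $\mathbb R/\mathbb Z$. Write $bZ=f(S,X)$. For $m\ge0$, the variable $S+mX \bmod 1$ is again an optimal preprocessing. By \eqref{eq:U}, its score is
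\[
U_m(f)=\int_0^1J\big(aX+f(s-mX,X)\big)\,ds .
\]
Let $\tilde f$ be bounded and continuous on $(\mathbb R/\mathbb Z)\times\mathbb R$, and put $\delta=\|f(S,X)-\tilde f(S,X)\|_2$. Lemma \ref{lem:lip} with $q=2$ gives $|U_m(f)-U_m(\tilde f)|\le\delta$ for all $m$. With dominated convergence, it also shows that $U_m(\tilde f)$ is continuous in $m$. Since $\delta$ can be made arbitrarily small, $U_m(f)$ is continuous in $m$.

For each $s$, the pair $(s-mX\bmod1,\,X)$ converges in law to $(S,X)$ as $m\to\infty$, by the Riemann--Lebesgue lemma. Weak lower semicontinuity of mutual information and Fatou's lemma give
\[
\liminf_{m\to\infty}U_m(\tilde f)\ge J(aX+\tilde f(S,X))\ge I(Y;F)-\delta.
\]
Hence $U_m(f)\to I(Y;F)$, and the intermediate value theorem applies.

\medskip
(ii) Universal bound. The first inequality is \eqref{eq:U}. For the second, let $E$ be a strictly increasing function of $\Omega$ with the $\chi^2_2$ law, and put $r=b\sqrt{Z^2+E}$. One coordinate of a uniform point on a sphere in $\mathbb R^3$ is uniform. So, given $r$, the variable $bZ$ is uniform on $[-r,r]$. In particular, $\E\log(2r)=\E\log(2eb|Z|)$. Define
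\[
\beta=\frac{b^2}{1+b^2},\qquad S'=(bZ+\beta aX)\bmod2r,\qquad S=(r,S').
\]
Given $(r,X)$, the variable $S'$ is uniform on a circle of length $2r$. Thus $S\indep X$. Also $(S,X)$ determines $(Z,\Omega)$, so Lemma \ref{lem:pure} applies.

Modulo $2r$, the difference $S'-\beta Y$ equals $(1-\beta)bZ-\beta N$, which is normal with variance $\beta$. Neither conditioning nor reduction modulo $2r$ increases differential entropy. Hence
\[
I(Y;S'\mid r)\ge\E\log(2r)-\tfrac12\log(2\pi e\beta)=\tfrac12\log(1+b^2)-\kappa .
\]
Moreover $I(Y;r)>0$, because $\E[Y^2\mid r]=\sigma^2+r^2/3$ is not constant. It follows that
\[
U_*\le U(S)<I(Y;F)-\tfrac12\log(1+b^2)+\kappa=I(Y;X)+\kappa .
\]

\medskip
(iii) Sharpness. We round away the noise and then use a rearrangement bound of the kind behind layered entropy \citep{hegazy2022}. Let $S$ be any complement. Put $M=aX+bZ$ and $w=\sqrt b$. Let $\Theta$ be uniform on $[0,1]$ and independent of everything else, and set
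\[
K=\lfloor M/w+\Theta\rfloor,\qquad K'=\lfloor Y/w+\Theta\rfloor .
\]
Since $K$ is a function of $(S,X,\Theta)$,
\[
U(S)\ge I(K;Y\mid S,\Theta)\ge H(K\mid S,\Theta)-H(K-K').
\]
The integer $K-K'$ has $\E|K-K'|=\E|N|/w\to0$. Comparison with a two-sided geometric law shows that $H(K-K')\to0$.

Given $(S,\Theta)$, the variable $\Phi(X)$ is uniform, and the values of $K$ partition $[0,1]$ into cells. For any set $B$ of Lebesgue measure $|B|>0$ and any point $c$,
\[
\frac1{|B|}\int_B\log(2e|u-c|)\,du\ge\log|B| ,
\]
because the left side is smallest when $B$ is an interval centred at $c$, and then equality holds. Apply this to each cell with $c=\Phi(w(K-\Theta)/a)$. Write $c=\Phi(X+\zeta)$, so that $|\zeta|\le(b|Z|+w)/a$. Using $|\Phi(X+\zeta)-\Phi(X)|\le|\zeta|\varphi(X)e^{|X\zeta|}$, we obtain
\begin{align*}
H(K\mid S,\Theta)&\ge-\E\log\big(2e|\Phi(X+\zeta)-\Phi(X)|\big)\\
&\ge\log\frac ab+\tfrac12\log(2\pi e)-\E\log\big(2e(|Z|+w/b)\big)-\frac{b+w}a .
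\end{align*}
The last line does not depend on $S$, and it equals $\log(a/b)+\kappa-o(1)$. Since $I(Y;X)=\log(a/b)+o(1)$, part (ii) completes the proof.
\end{proof}

Suppose that every feature has $b>0$. The intervals in (i) then have nonempty interiors and a common upper endpoint. Hence every ranking of the features arises from some choice of optimal preprocessings. Linear regression selects the ranking by absolute correlation with $Y$.

Now recall the three axioms of \citet{janssen2023}. Deleting another feature must not raise a score. Adding a redundant feature must leave scores unchanged, and duplicates must score equally. A score must be positive exactly when the feature and $Y$ have a common ancestor in the causal graph, where each vertex counts as its own ancestor. These axioms leave room for scores far below $U_\LR$.

\begin{corollary}\label{cor:axioms}
On jointly Gaussian data with $\Var(Y\mid F)>0$, optimal preprocessings can be chosen so that each feature has the score $\min\{U_\LR,\ I(Y;X_i)+\kappa\}$. Within this class of data, the score satisfies the first two axioms. It satisfies the third if the distribution is Markov and faithful to the causal graph. No choice of optimal preprocessings keeps all scores at most $I(Y;X_i)+\kappa'$ for a constant $\kappa'<\kappa$.
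\end{corollary}

\begin{proof}
Use linear regression when $U_\LR$ is the minimum. Otherwise $b>0$ and $U_*<I(Y;X_i)+\kappa<I(Y;F)$, so Theorem \ref{thm:range}(i) supplies a preprocessing. The score depends only on $(\rho^2,R^2)$ and is nondecreasing in $R^2$, which gives the first two axioms. It is positive exactly when $X_i$ and $Y$ are dependent. Under the Markov and faithfulness assumptions, this means that they have a common ancestor. The last claim is Theorem \ref{thm:range}(iii).
\end{proof}

Table \ref{tab:examples} evaluates the bounds for $Y=aX_1+bX_2+N$ with two independent standard normal features. There is no dependence to remove in this model. Nevertheless, when $a=b=10$, the optimally computed score of $X_1$ can be any number between $0.706$ and $2.651$.

\begin{table}[h]
\centering
\caption{Scores of $X_1$ in nats, evaluated from the formulas above.}
\label{tab:examples}
\begin{tabular}{lllll}
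$(a,b)$ & $I(Y;X_1)$ & Upper bound on $U_*$ & $U_\LR$ & $I(Y;F)$\\ \hline
$(3,1)$ & 0.852 & 1.105, by \eqref{eq:rotation} & 1.151 & 1.199\\
$(10,10)$ & 0.344 & 0.706, by Theorem \ref{thm:range}(ii) & 2.308 & 2.652\\
$(100,100)$ & 0.347 & 0.708, by Theorem \ref{thm:range}(ii) & 4.605 & 4.952\\ \hline
\end{tabular}
\end{table}

\section{CONCLUSION}
\label{sec:conclusion}

For Gaussian data with $a,b>0$, linear regression gives up more information than independence requires, and UMFI credits the excess to the feature. The excess is exponentially small for weak features with bounded $b$, which supports the use of linear regression there. It is unbounded for strong features accompanied by strong remaining signal. At every signal strength, less than $0.521$ bits of the amount by which UMFI exceeds marginal information is forced by the data.

These results have several limits. They concern population quantities and a scalar Gaussian response, and our preprocessings use the regression of $Y$ on $F$. They are also specific to mutual information. Under squared loss, every complement has $\E\Var(Y\mid S)=\sigma^2+\E\Var(t_S(X)\mid S)$, so linear regression is optimal. We have not found a formula for $U_*$ at finite $(a,b)$, decided whether the infimum is attained, or determined the order of $\Delta$ at the critical value $a=1$. These questions are left for future work.

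\appendix

\section{Continuity of mutual information}
\label{app:mi}

Lemma \ref{lem:lip} is a variant of the Wasserstein continuity of smoothed entropy \citep{polyanskiy2016}. We give a proof because the sharp exponent needs $q$ close to $1$.

\begin{proof}[Proof of Lemma \ref{lem:lip}]
Take $N$ independent of $(M,M')$. First suppose that $M$ and $M'$ take finitely many values. Put $M_u=M+u(M'-M)$, and let $p_u(y)=\E\varphi(y-M_u)$. Then
\[
\partial_up_u(y)=-\partial_y\E[(M'-M)\varphi(y-M_u)],\qquad(\log p_u)'(y)=-\E[N\mid M_u+N=y].
\]
Integration by parts gives
\[
\frac{d}{du}J(M_u)=\E\big[(M'-M)\,\E[N\mid M_u+N]\big].
\]
The claim follows from the inequalities of H\"older and Jensen.

The general case follows by approximation, once we know that $J$ is continuous on $L^2$. As a mutual information, $J$ is lower semicontinuous. It is upper semicontinuous because $J(M)=\frac12\E M^2-D(P_{M+N}\|P_N)$ and relative entropy is lower semicontinuous.
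\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pure}]
Split the binary digits of $\Phi(Z)$ into two sequences. The first consists of the first $n$ digits and every second digit after them, and the second consists of the rest. Let these be the digits of $\Phi(Z_n)$ and $\Phi(\Omega_n)$. Then $(X,Z_n,\Omega_n)$ has the law of $(X,Z,\Omega)$, and $(Z_n,\Omega_n)$ determines $Z$ almost surely. Also $Z_n\to Z$ almost surely, and hence in $L^2$, since all these variables have the same law.

Let $S_n$ be the given function evaluated at $(X,Z_n,\Omega_n)$. It is a function of $F$, it is independent of $X$, and together with $X$ it determines $Z$. So it is an optimal preprocessing. Both $Z$ and $Z_n$ are functions of $(S_n,X)$. Formula \eqref{eq:U} gives $U(S_n)$ when its strategies represent $bZ$, and it gives $U(S)$ when they represent $bZ_n$. Applying Lemma \ref{lem:lip} given $S_n$, we find $|U(S_n)-U(S)|\le b\|Z-Z_n\|_2\to0$.
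\end{proof}

\section{Strategies of bounded range}
\label{app:bounded}

In this section $V=W+t(X)$. We write $P_0$ for the law of $(X,W)$ and $P$ for the law of $(X,V)$, with coordinates $(x,y)$. The quantity $y-ax$ equals $N$ under $P_0$ and $t+N$ under $P$.

\subsection{An inequality for sets}

\begin{lemma}\label{lem:sets}
Every event $B$ satisfies $\E[X\one_B]\le h_2(\Pr(B))/\ell_0$.
\end{lemma}

\begin{proof}
Among events of probability $u$, the left side is largest for an upper tail of $X$. There it equals $\iota(u)=\varphi(\Phi^{-1}(u))$. By symmetry, it suffices to show that $f=h_2-\ell_0\iota$ is nonnegative on $[0,\frac12]$. We have $f(0)=f(\frac12)=f'(\frac12)=0$. Since $\iota''=-1/\iota$, the sign of $f''$ is that of $k(u)=\ell_0u(1-u)-\iota(u)$.

The function $k''=1/\iota-2\ell_0$ is decreasing on $(0,\frac12]$, so $k'$ is concave. Also $k'(0+)=-\infty$ and $k'(\frac12)=0$. Thus $k$ first decreases and then increases. As $k(0)=0<k(\frac12)$, there is a point $u_0$ such that $f$ is concave on $[0,u_0]$ and convex on $[u_0,\frac12]$. On the second interval $f$ lies above its tangent at $\frac12$, so $f\ge0$. On the first it is concave with nonnegative values at both ends.
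\end{proof}

\subsection{Proof of Proposition \ref{prop:bounded}(a)}

Let $g=\max\{-1,\min\{t,1\}\}$. By the intermediate value theorem, we can subtract from $t$ a point of its interval so that $\E g=0$. Then $a|t|\le\ell<2$. Put $\alpha=\|g\|_2$, which measures how far $t$ is from a constant.

Let $\psi=2\Phi-1$. This function is odd, $1$-Lipschitz, and concave on $[0,\infty)$. It satisfies $\E\psi(u+N)=\psi(u/\sqrt2)$ and $\psi(1/\sqrt2)>\frac12$. Hence
\begin{equation}\label{eq:corr}
\E[g\,\psi(t+N)]\ge\alpha^2/2 .
\end{equation}
Steps 1 and 2 treat small $\alpha$, and Step 3 treats the rest.

\medskip\noindent\textbf{Step 1: a comparison estimate.}
Let $Q$ be the law with the same $y$-marginal as $P$ and the same conditional law of $x$ given $y$ as $P_0$. The chain rule gives
\[
\tfrac12\E t^2=D(P\|P_0)=D(P_V\|P_W)+D(P\|Q).
\]
By \eqref{eq:identity},
\begin{equation}\label{eq:posterior}
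\Gamma(t)=\frac{a^2\,\E t^2}{2\sigma^2}-D(P\|Q).
\end{equation}

Let $\chi$ be smooth with $\chi,\chi',\chi''$ bounded. Let $f$ satisfy $|f|\le|g|$ and $|\E f(X)|\le\alpha^2$, and put $u(x,y)=f(x)\chi(y-ax)$. We claim that, for $a\le1/8$,
\begin{equation}\label{eq:compare}
|\E_Qu-\E_{P_0}u|\le C\alpha^2(a+\sqrt\alpha).
\end{equation}
Here and in the rest of this step, $C$ denotes constants that depend only on $\chi$.

Under $P_0$, the conditional density of $x$ given $y$, relative to the standard normal law, is
\[
\Lambda(x,y)=\sigma\exp\Big\{axy-\frac{a^2x^2}2-\frac{a^2y^2}{2\sigma^2}\Big\}\le\sigma e^{axy}.
\]
It satisfies
\[
\E\Lambda(X,y)=1,\qquad \E\Lambda(X,y)^2\le\sigma^2e^{2a^2y^2},\qquad \E[X^2\Lambda(X,y)^2]\le\sigma^2(1+4a^2y^2)e^{2a^2y^2}.
\]
Also $\partial_y\Lambda=(ax-a^2y/\sigma^2)\Lambda$, and $\sigma^2e^s-1\le(a^2+s)e^s$ for $s\ge0$. Consequently,
\[
\|\Lambda(X,y)-1\|_2+\|\partial_y\Lambda(X,y)\|_2\le Ca(1+|y|)e^{a^2y^2}.
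\]
The conditional mean of $u$ given $y$, under both $P_0$ and $Q$, is $(\E f)\chi(y)+k(y)$, where
\[
k(y)=\E\Big[f(X)\Big\{\chi(y-aX)\big(\Lambda(X,y)-1\big)+\chi(y-aX)-\chi(y)\Big\}\Big].
\]
The Cauchy--Schwarz inequality, applied to $k$ and to its derivative, gives
\[
|k(y)|+|k'(y)|\le C\alpha a(1+|y|)e^{a^2y^2}.
\]
For $y$ between $W$ and $V$ we have $a^2y^2\le2a^2W^2+8$. Use the bound on $k'$ when $|t|\le1$, and the bound on $k$ when $|t|>1$. In both cases
\[
|k(V)-k(W)|\le C\alpha\,a|t|\,\Xi,\qquad\Xi=(2+|W|)e^{2a^2W^2}.
\]
For $a\le1/8$, the norm $\|\Xi\|_4$ is bounded by an absolute constant. Moreover $a|t|\le a|g|+2\cdot\one\{|t|>1\}$ and $\Pr(|t|>1)\le\alpha^2$. H\"older's inequality therefore gives
\[
\E|k(V)-k(W)|\le C\alpha(a\alpha+\alpha^{3/2}).
\]
Finally, $|\E f|\,\E|\chi(V)-\chi(W)|\le C\alpha^2\E|g|\le C\alpha^3$. Since $\alpha\le1$, this proves \eqref{eq:compare}.

\medskip\noindent\textbf{Step 2: strategies close to a constant.}
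For bounded $u$ with $\inf u>-1$, the Donsker--Varadhan inequality gives
\[
D(P\|Q)\ge\E_P\log(1+u)-\log\E_Q(1+u)\ge\E_P\log(1+u)-\E_Qu .
\]
We use one test function for the moderate values of $t$ and another for its rare large values.

First take $u=g(x)\psi(y-ax)/4$. Then $\E_{P_0}u=0$ and $\log(1+u)\ge u-u^2$. By \eqref{eq:corr} and \eqref{eq:compare},
\begin{equation}\label{eq:test1}
D(P\|Q)\ge\frac{\alpha^2}8-\frac{\alpha^2}{16}-C\alpha^2(a+\sqrt\alpha).
\end{equation}

Next fix an absolute constant $m_0\ge4$ with $e^{10}\Pr(|N|>m_0/4)\le1$. Fix a smooth $\chi$ with values in $[0,e^{10}-1]$ that vanishes on $[-m_0/4,m_0/4]$ and equals $e^{10}-1$ outside $[-m_0/2,m_0/2]$. Take $f=\one\{|t|>m_0\}$, and put $\delta=\E f\le\alpha^2$. Then $\E_{P_0}u\le\delta$, while $\E_P\log(1+u)\ge10\,\delta\Pr(|N|\le m_0/2)\ge5\delta$. Hence
\begin{equation}\label{eq:test2}
D(P\|Q)\ge4\delta-C\alpha^2(a+\sqrt\alpha).
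\end{equation}

On the other hand, $a^2\E t^2/2\le a^2m_0^2\alpha^2/2+2\delta$. Inserting the average of \eqref{eq:test1} and \eqref{eq:test2} into \eqref{eq:posterior} gives
\[
\Gamma(t)\le\alpha^2\Big[\frac{a^2m_0^2}2+C(a+\sqrt\alpha)-\frac1{32}\Big],
\]
where $C$ is now absolute. So there are absolute constants $\alpha_0,a_1>0$ such that $\Gamma(t)\le0$ whenever $\alpha\le\alpha_0$ and $a\le a_1$.

\medskip\noindent\textbf{Step 3: all other strategies.}
Suppose that $\alpha>\alpha_0$ and $a\le\alpha_0^2/4$. By \eqref{eq:corr}, $\E[g\,\psi(V)]\ge\alpha^2/2-a\ge\alpha_0^2/4$. The function $g(x)\psi(y)$ is bounded by $1$ in absolute value, and it has mean zero under the product of the marginals of $P$. Pinsker's inequality gives
\[
J(aX+t)=I(X;V)\ge\alpha_0^4/32 .
\]

Let $at$ take its values in $[c,c+\ell]$. For $s$ in this interval, let $B_s=\{at>s\}$, and let $e_s$ be the probability that $\one_{B_s}$ differs from $\one\{aV>s\}$. Then
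\[
\int_c^{c+\ell}e_s\,ds\le\E|at-aV|\le a\sigma .
\]
Fano's inequality and the bound $h_2(e)\le2\sqrt e$ give $h_2(\Pr(B_s))\le I(X;V)+2\sqrt{e_s}$. By Lemma \ref{lem:sets} and the Cauchy--Schwarz inequality,
\[
a\,\E[Xt]=\int_c^{c+\ell}\E[X\one_{B_s}]\,ds\le\frac{\ell}{\ell_0}I(X;V)+\frac{2\sqrt{\ell a\sigma}}{\ell_0}.
\]
The right side is nonnegative, so it also bounds $a\E[Xt]/\sigma^2$. As $U_\LR\le a^2/2$, definition \eqref{eq:gamma} yields
\[
\Gamma(t)\le-\Big(1-\frac\ell{\ell_0}\Big)\frac{\alpha_0^4}{32}+\frac{2\sqrt{\ell a\sigma}}{\ell_0}+\frac{a^2}2 .
\]
This is negative once $a$ is below a threshold that depends only on $\ell$. \qed

\subsection{Proof of Proposition \ref{prop:bounded}(b)}

Let $t$ take values in an interval of length $L\le1$. Centre it so that $\E t=0$, and hence $|t|\le L$. The density of $P_V$ relative to $P_W$, evaluated at $W$, is $1+\varrho$, where
\[
\varrho=\E\big[e^{tN-t^2/2}-1\mid W\big].
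\]
For $x\ge-1$ we have $(1+x)\log(1+x)-x\le\frac12x^2+\frac12|x|^3$. Therefore
\[
D(P_V\|P_W)\le\tfrac12\E\varrho^2+\tfrac12\E|\varrho|^3 .
\]

Expand $t=\sum_{k\ge1}c_k\mathsf H_k(X)$ in the orthonormal Hermite polynomials. Their addition formula reads
\[
\mathsf H_n(W/\sigma)=\sum_{k=0}^n\binom nk^{1/2}\frac{a^k}{\sigma^n}\,\mathsf H_k(X)\mathsf H_{n-k}(N).
\]
It shows that $\E[\mathsf H_k(X)N\mid W]=\sqrt{k+1}\,a^k\sigma^{-k-1}\mathsf H_{k+1}(W/\sigma)$. Since $a^2/\sigma^2<\frac12$, the sequence $(k+1)(a^2/\sigma^2)^k$ decreases for $k\ge1$. Thus
\[
\big\|\E[tN\mid W]\big\|_2^2=\frac1{\sigma^2}\sum_{k\ge1}c_k^2(k+1)\Big(\frac{a^2}{\sigma^2}\Big)^k\le\frac{2a^2}{\sigma^4}\,\E t^2 .
\]
The remainder satisfies $\E(e^{tN-t^2/2}-1-tN)^2=\E(e^{t^2}-1-t^2)\le L^2\E t^2$. Hence $\|\varrho\|_2\le(\sqrt2a/\sigma^2+L)\|t\|_2$.

Also $|e^{tN-t^2/2}-1|\le|t|(|N|+1)e^{|N|}$. By Jensen's inequality, $\E|\varrho|^3\le CL\,\E t^2$ for an absolute constant $C$. Now \eqref{eq:identity} gives
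\[
\Gamma(t)\le\frac12\left[\Big(\frac{\sqrt2\,a}{\sigma^2}+L\Big)^2+CL-\frac1{\sigma^2}\right]\E t^2 .
\]
At $L=0$ the bracket equals $(a^2-1)/\sigma^4<0$. It is therefore negative for some $L=L(a)>0$. \qed

\end{document}
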